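# The PL Constant of Gradient Descent on Neural Networks Can Decay at Every Logarithmic Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Outside the neural tangent kernel (NTK) regime, the Polyak–Łojasiewicz (PL) constant $\mu_k$ of a network changes during training. Wang (2026) proves that it is generically positive at every iterate of gradient descent (GD), and bounds the loss by a product that vanishes when $\sum_k\mu_k$ diverges. We show that this criterion is sharp at every logarithmic scale. For each $n$, we construct an arbitrarily overparameterized residual tanh network of depth $O(n)$ on which, for every small constant learning rate and an open set of initializations,
$$\mu_k\asymp\frac1{k\,\log k\,\log\log k\cdots\log^{(n)}k}.$$
The square loss then tends to zero like a negative power of the $n$-fold logarithm $\log^{(n)}k$. On an adjacent open set of labels, $\mu_k$ is smaller only by a power of $\log^{(n)}k$, and the loss has a positive limit. The sharpness stays bounded, and the data can be fitted exactly by finite weights. Conversely, for every network built from the standard analytic blocks, stable GD approaches its limiting loss at least as fast as the reciprocal of some iterated logarithm.

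## 1 Introduction

Many convergence proofs for neural networks control the smallest eigenvalue $\mu_k$ of the tangent kernel at the $k$th iterate. In the NTK regime it stays bounded below, and the loss decays exponentially. Wang (2026) replaces this requirement by positivity at each iterate, which holds generically for a broad class of architectures. Until a prescribed gradient tolerance is met, Theorem 1 of that paper gives
$$\mathcal L(\theta^k)\le\mathcal L(\theta^0)\prod_{j<k}(1-c\,\eta\,\mu_j).\tag{1}$$

Section 5.2 of that paper describes two regimes. A uniform lower bound on $\mu_k$ gives exponential decay, and a decaying $\mu_k$ may give polynomial decay. It is natural to hope that analyticity, generic inputs and a wide layer always give at least a polynomial rate. One might also hope that a condition weaker than $\sum_k\mu_k=\infty$, such as $\mu_k\ge k^{-2}$, forces zero loss.

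Neither improvement is possible. Our contributions are as follows.

- We determine the exact orders of $\mu_k$ and of the loss for a family of ordinary residual networks with all parameters trained. Both sides of Bertrand's series test occur, at every level (Theorem 1).
- We deduce that (1) is sharp up to a constant in the exponent, and that no fixed iterated-logarithm rate holds over Wang's class (Corollary 1). We also bound the time to stationarity and the probability of an extremely small PL constant from below (Corollary 2).
- We prove that each individual network has an iterated-logarithm rate, with an explicit number of logarithms (Theorem 2).

## 2 Related Work

**Slow Convergence.** Xu and Du (2023) show that overparameterizing a single ReLU neuron slows the population loss to order $k^{-3}$. Shamir (2019) proves training times exponential in depth for scalar linear networks. The logarithmic rates of Soudry et al. (2018) concern the direction of the weights, while their loss decays polynomially. On bounded descent trajectories of an analytic loss, the Łojasiewicz inequality always gives a polynomial rate. We know of no earlier determination of a subpolynomial square-loss rate, or of the accompanying PL constants, for an overparameterized network.

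**Trajectories That Escape to Infinity.** Kranz et al. (2025) prove divergence of gradient flow for data that cannot be fitted exactly, and bring generalized critical values into this setting. Martinelli et al. (2025) describe channels to infinity along which the sharpness diverges. Lau (2026) proves divergence at rate $t^{1/3}$ for generic data and arbitrarily wide networks with a scalar bottleneck. Like the last two works, we use coordinates in which infinity becomes a boundary. Our channel has bounded sharpness and a tower of exponentials among its weights.

**Iterated Exponentials.** Tower-type bounds for Pfaffian functions are known from Grigoriev (1994); see also Vorobjov (2026). Theorem 2 applies ideas from this area to GD. Its proof adapts the vector-field argument of Wilkie (1996) and the rank argument of Rosenlicht (1983).

## 3 Preliminary

We write $\log^{(n)}$ and $\exp^{(n)}$ for $n$-fold compositions, and set
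$$B_n(t)=t\,\log^{(1)}t\cdots\log^{(n)}t.$$
By Bertrand's test, $\sum_k B_n(k)^{-1}(\log^{(n)}k)^{-\kappa}$ diverges for $\kappa=0$ and converges for $\kappa>0$.

The symbol $\nabla$ also denotes Jacobians. Both $a\asymp b$ and $a=\Theta(b)$ mean $cb\le a\le Cb$ for positive constants $c,C$. We use three known facts.

- **(F1)** A nonzero real-analytic function on a connected open set has a null zero set (Mityagin, 2015).
- **(F2)** The real field with $\exp$ and $\operatorname{erf}$ is o-minimal (Wilkie, 1999). Hence definable families of nonempty sets have definable selections, and germs at $+\infty$ of definable functions form an ordered field closed under differentiation (van den Dries, 1998).
- **(F3)** A definable $C^1$ function $\mathcal L$ on $\mathbb R^P$ has finitely many *generalized critical values*. These are the finite limits of $\mathcal L(\theta_j)$ along sequences with $(1+\|\theta_j\|)\|\nabla\mathcal L(\theta_j)\|\to0$ (D'Acunto, 2000).

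## 4 Convergence Theory

### 4.1 Training Setup

Fix $n\ge1$, put $N=2n+8$, and take any width $m\ge N$. The network has scalar input and output:
$$\begin{aligned}
z_0&=w_0x+b_0,\\
z_1&=w_1\tanh z_0+b_1+v_1\tanh(v_2x+v_3),\\
z_{\ell+1}&=w_{\ell+1}\tanh z_\ell+b_{\ell+1}\qquad(1\le\ell\le n),\\
u&=x+z_{n+1},\\
f(\theta;x)&=u+a_0+\sum_{j=1}^m a_j\tanh(\omega_ju+\beta_j).
\end{aligned}\tag{2}$$
It consists of two residual blocks and an identity head. The first branch is fully connected, with hidden widths $2,1,\dots,1$. The second has one hidden layer of width $m$.

Let $F(\theta)=(f(\theta;x_i))_{i\le N}$, $r=F(\theta)-y$ and $\mathcal L=\|r\|^2/(2N)$. All parameters are trained by $\theta^{k+1}=\theta^k-\eta\nabla\mathcal L(\theta^k)$. The PL constant is
$$\mu(\theta)=\lambda_{\min}(\nabla F\,\nabla F^\top),\qquad\mu_k=\mu(\theta^k),$$
so that $\|\nabla\mathcal L\|^2\ge2\mu\mathcal L/N$.

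The input vector $X$ lies in $\mathcal X=(-2,-1)^{n+4}\times(1,2)^{n+4}$. Let $s_i$ be the sign of $x_i$. Let $x_-$ be the largest negative input and $x_+$ the smallest positive one. Define
$$D=x_+-x_-,\qquad\Delta_i=|x_i-x_{s_i}|,\qquad\Delta=\min_{\Delta_i>0}\Delta_i,\qquad\gamma=\frac{2\Delta}D\in(0,1).$$
For almost every $X$, the inputs are distinct and the minimum is attained at a single index $i_*$. We assume both properties throughout.

### 4.2 Model Assumptions

**Lemma 1.** *With $X$ uniform on $\mathcal X$, network (2) satisfies Assumptions 1–4 of Wang (2026). For each $X$, all labels in a bounded set can be fitted exactly by a bounded set of parameters on which $\mu$ is bounded away from zero.*

The proof is in Appendix A.1. Thus the data do not require growing weights. The slow rates below arise from the path that GD takes.

### 4.3 Main Theorems

**Theorem 1.** *For almost every $X\in\mathcal X$, there exist*

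- *an open ball $\mathcal Y\subset(-2,2)^N$ of labels, and an oriented analytic hypersurface $\Sigma$ through its centre;*
- *a nonempty open set $\mathcal U$ of initializations;*
- *constants $\eta_0,t_0>0$,*

*with the following properties. Let $y\in\mathcal Y$, $\theta^0\in\mathcal U$ and $0<\eta\le\eta_0$. Write $t=\eta k$, and let $\tau$ be the signed distance from $y$ to $\Sigma$. Then $\mu_k>0$ for all $k$, and $\|\nabla^2\mathcal L\|\le1/\eta_0$ on every segment $[\theta^k,\theta^{k+1}]$. Moreover:*

1. ***Critical Labels.*** *If $\tau=0$, then for $t\ge t_0$,*
$$\mu_k\asymp\frac1{B_n(t)},\qquad\mathcal L(\theta^k)\asymp(\log^{(n)}t)^{-2\gamma}.$$

2. ***Labels on the Negative Side.*** *If $\tau<0$, then for $t\ge t_0$,*
$$\mu_k\asymp\frac1{B_n(t)\big(1+|\tau|(\log^{(n)}t)^\gamma\big)},\qquad\sqrt{2N\mathcal L(\theta^k)}-|\tau|\asymp(\log^{(n)}t)^{-\gamma}.$$

3. ***Labels on the Positive Side.*** *If $\tau>0$, the loss tends to zero geometrically. However, with $T=\exp^{(n)}(c\tau^{-1/\gamma})$,*
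$$0<\inf_k\mu_k\le\frac1T,\qquad\mathcal L(\theta^k)\ge\frac{\tau^2}{2N}\quad\text{whenever }t<T.$$

*All constants depend only on $n,m,X$.*

The construction places the two groups of inputs in opposite tails of each tanh in the chain. A layer with weight $w_\ell$ compresses each group by a factor of about $e^{-2w_\ell}$. Near our initialization, fitting the labels requires the next layer to undo this compression, so $w_{\ell+1}\asymp e^{2w_\ell}$. For critical labels, the remaining error has order $w_1^{-\gamma}$, while GD can increase the largest weight only to about $\sqrt t$.

The wide block could remove this error, but it is saturated. We show that it remains so for all time, even though the residual is not summable. The proof is in Appendices A and B.

For the converse, say that $\mathcal L:\mathbb R^P\to[0,\infty)$ has *complexity $M$* if it is computed from the coordinates and real constants using additions, multiplications, and at most $M$ applications of $\exp$, $\tanh$, $\operatorname{erf}$ and $z\mapsto z^{-1/2}$. The last may be applied only to everywhere positive functions. The square loss of any network assembled from Wang's Examples 1 and 2 has finite complexity. This includes pre-normalized transformers.

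**Theorem 2.** *Let $\mathcal L$ have complexity $M$. Suppose a GD run with constant learning rate satisfies*
$$\mathcal L(\theta^{k+1})\le\mathcal L(\theta^k)-\kappa\|\nabla\mathcal L(\theta^k)\|^2$$
*for some $\kappa>0$ and all $k$. Let $\mathcal L_\infty$ be its limiting loss. Then, for all large $k$,*
$$\mathcal L(\theta^k)-\mathcal L_\infty\le\frac1{\log^{(P+2M+6)}k}.$$

The iterates need not be bounded. The proof is in Appendix C.

## 5 Interpretation of the Results

In Theorem 1, the Hessian bound makes (1) valid for all $k$, with $c=1/N$.

**Corollary 1 (Sharpness of the Product Bound).**

1. *For critical labels, $\log(1/\mathcal L(\theta^k))\asymp\eta\sum_{j<k}\mu_j\asymp\log^{(n+1)}t$ for large $t$.*
2. *For every $n\ge1$ and $\kappa>0$, an eventual lower bound $\mu_k\ge c/\big(B_n(k)(\log^{(n)}k)^\kappa\big)$ does not imply zero limiting loss, even when (1) holds for all $k$. With $\kappa=0$, it does.*
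3. *There is no $H$ for which $\mathcal L(\theta^k)-\mathcal L_\infty=O(1/\log^{(H)}k)$ holds throughout Wang's class, even after excluding null sets of inputs, labels, initializations and learning rates.*

*Proof.* For the first claim, sum Theorem 1(1), using $(\log^{(n+1)}t)'=1/B_n(t)$. For the second, apply Theorem 1(2) to inputs with $\gamma<\kappa$; the case $\kappa=0$ follows from (1). For the third, apply Theorem 1(2) with $n=H$, and recall that $\gamma<1$. ∎

## 6 Implications for Stationarity and Genericity

Sufficient decrease produces an iterate with gradient norm at most $\epsilon$ within $O(\eta^{-1}\epsilon^{-2})$ steps. The exponent cannot be improved even for a single fixed network and dataset. In addition, the PL constant can be positive but extremely small with a probability that barely decays.

**Corollary 2.** *In the setting of Theorem 1:*

1. *For each $y$ with $\tau<0$, reaching $\|\nabla\mathcal L\|\le\epsilon$ takes $\Omega\big(\eta^{-1}\epsilon^{-2}\log^{-2}(1/\epsilon)\big)$ steps as $\epsilon\to0$.*
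2. *If $y$ is uniform on $\mathcal Y$, then for large $T$,*
$$\mathbb P\Big(0<\inf_k\mu_k\le1/T\Big)\ge c\,(\log^{(n)}T)^{-\gamma}.$$

*Proof.* If $\tau<0$, then $\|\nabla\mathcal L(\theta^k)\|^2\ge\mu_k\tau^2/N^2\ge c_y/(t\log^2t)$ for $t\ge t_0$. For $t\le t_0$, Lemma 4(d) and (9) below bound $\mu_k$ away from zero. This gives the first claim. By Theorem 1(3), the event in the second claim contains $\{0<\tau<c(\log^{(n)}T)^{-\gamma}\}$, whose probability has the stated order. ∎

## 7 Discussions

Divergence of $\sum_k\mu_k$ is the correct threshold at every logarithmic scale, and iterated logarithms describe the slowest stable training of standard analytic networks.

These are worst-case results. The set $\mathcal U$ already contains large weights. It has positive probability under any initialization law with full support, but we make no claim about Xavier initialization. The construction also uses a narrow branch, which Wang's framework permits, and we do not know whether the same rates occur when every layer is wide. Finally, for $m=N$, our example exhibits $n$ logarithms while Theorem 2 allows $O(n^2)$. The exact number for a given architecture remains open.

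## Appendix A: Geometry of the Network

### A.1 Proof of Lemma 1

The input law has a bounded density and bounded support, which gives Assumption 1. The blocks are compositions of polynomial maps and tanh. Assumptions 2 and 3 therefore follow from the closure properties in Wang's Section 3.

Assumption 4 asks for one block with more than $N$ parameters whose stacked Jacobian, for almost all parameters, has rank $N$ at some tuple of inputs. Fix distinct $u_1<\dots<u_N$. The Jacobian of the last block in $a_1,\dots,a_N$ is $(\tanh(\omega_ju_i+\beta_j))_{i,j\le N}$. Place the threshold $-\beta_j/\omega_j$ just below $u_j$ and let $\omega_j\to\infty$. The limiting matrix has entries $1$ for $i\ge j$ and $-1$ otherwise, and its determinant is $2^{N-1}$. By (F1), the matrix is invertible for almost all $(\omega,\beta)$.

To fit the labels, set the first branch to zero, so that $u_i=x_i$. Fix such a pair $(\omega,\beta)$ and solve for $a_1,\dots,a_N$, with the other $a_j$ zero. The fixed invertible submatrix bounds both the solution and $1/\mu$. ∎

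### A.2 Coordinates at Infinity

Assume $w_0,\dots,w_{n+1}>0$, and write $W=w_{n+1}$. For $s\in\{+,-\}$, define
$$\begin{aligned}
q_0^s&=\log(2w_1)-2s(w_0x_s+b_0),\\
q_\ell^s&=\log(2w_{\ell+1})-2(w_\ell+sb_\ell)\qquad(1\le\ell\le n),\\
o^s&=s\Big(W+\sum_{j=1}^ma_j\Big)+b_{n+1}+a_0.
\end{aligned}$$
The new coordinates are
$$\xi=(q,o,v)\in\mathbb R^{N-1},\qquad\delta=e^{-2\Delta w_0},\qquad\chi=\big(b_{n+1}-a_0,\ (a_j-a_1)_{j\ge2},\ \omega,\ \beta\big).$$
The last one is linear in $\theta$, and we write $\chi=R\theta$.

With $\bar q_\ell=(q_\ell^++q_\ell^-)/2$, adding the equations for the two signs gives
$$2w_1=e^{\bar q_0}\delta^{-1/\gamma},\qquad2w_{\ell+1}=e^{\bar q_\ell+2w_\ell}\quad(1\le\ell\le n).\tag{3}$$
The remaining parameters are then recovered from linear equations. Hence $\theta\mapsto(\xi,\delta,\chi)$ is a diffeomorphism onto $\mathbb R^{N-1}\times(0,1)\times\mathbb R^{3m}$.

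Put $\varepsilon_\ell=1/(2w_\ell)$ for $\ell\ge1$, $\delta_i=\delta^{\Delta_i/\Delta}$, and $\phi(z,\varepsilon)=z/(1+\varepsilon z)$. For $\ell\ge1$, define $\zeta_{\ell,i}$ by
$$s_iz_\ell(x_i)=w_\ell+s_ib_\ell-\zeta_{\ell,i}.$$
Write $s=s_i$. The identity $\tanh z=1-2e^{-2z}/(1+e^{-2z})$ gives the exact formulas
$$\begin{aligned}
\zeta_{1,i}&=\phi(e^{q_0^s}\delta_i,\varepsilon_1)-s\,v_1\tanh(v_2x_i+v_3),\\
\zeta_{\ell+1,i}&=\phi(e^{q_\ell^s+2\zeta_{\ell,i}},\varepsilon_{\ell+1}),\\
F_i&=x_i+o^s-s\zeta_{n+1,i}+E_i,\qquad E_i=\sum_{j=1}^ma_j\big(\tanh(\omega_ju_i+\beta_j)-s\big).
\end{aligned}\tag{4}$$
Here $u_i$ is the value of $u$ at $x_i$.

Let $\mathbf e$ collect the $\varepsilon_\ell$ and those $\delta_i$ with $\Delta_i>0$. The other two $\delta_i$ equal $1$. Treating the entries of $\mathbf e$ as independent variables, (4) reads
$$F=G(\xi,\mathbf e)+E,$$
where $G$ is analytic near $\mathbf e=0$.

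Let $\xi^*$ have $q_\ell^\pm=-2$ for all $\ell$, $o^\pm=0$ and $v=(1,1,0)$. Set $y^*=G(\xi^*,0)$. Since $z\mapsto e^{2z-2}$ maps $(-\infty,1]$ into $(0,1]$, we have $y^*\in(-2,2)^N$. Let $A$ be the $N\times N$ Jacobian of $G$ with respect to $(\xi,\delta_{i_*})$ at $(\xi^*,0)$.

**Lemma 2.** *The matrix $A$ is invertible for almost every $X$.*

*Proof.* At $(\xi^*,0)$ we have $\partial\zeta_{n+1}/\partial\zeta_1=2^n\zeta_2\cdots\zeta_{n+1}>0$. The columns for $q_0^+$, $q_0^-$ and $\delta_{i_*}$ are therefore nonzero multiples of the coordinate vectors belonging to $x_+$, $x_-$ and $x_{i_*}$. Delete these three rows and columns.

For a remaining input $x$ of sign $s$, put $\zeta=\zeta_1=-\tanh|x|$, so that $\zeta_{\ell+1}=e^{2\zeta_\ell-2}$. Let $H_\ell=\zeta_{\ell+1}\cdots\zeta_{n+1}$. Up to nonzero constants, the entries of its row in the columns $o^s,q_n^s,\dots,q_1^s$ are
$$1,\ H_n,\ \dots,\ H_1,$$
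and those in the three columns for $v$ are
$$\zeta H_1,\qquad(1-\zeta^2)H_1,\qquad(1-\zeta^2)\operatorname{artanh}(\zeta)H_1.$$
All other entries vanish.

These $n+4$ functions of $\zeta$ are linearly independent on every subinterval of $(-1,1)$. Indeed, all but the last are entire, $H_1$ has no zeros, and $(1-\zeta^2)\operatorname{artanh}\zeta$ has unbounded derivative as $\zeta\to1$. So the last function cannot occur in a linear relation. The others have strictly increasing orders of growth as $\zeta\to+\infty$.

Choose $n+1$ points of each sign at which the evaluation matrix of $1,H_n,\dots,H_1$ is invertible. The common kernel of these $2n+2$ rows has dimension three, and each nonzero vector in it has a nonzero $v$-component. By independence, a suitable further point of either prescribed sign reduces the dimension of this kernel. Three further points make it trivial.

The reduced determinant is thus a nonzero analytic function of the $2n+5$ remaining inputs on their product of intervals. Apply (F1) to each of the finitely many choices of deleted indices. ∎

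Fix such an $X$. Let $\chi^*$ have all $\omega_j=1$ and all other entries zero. Put $p=(\xi-\xi^*,\delta)$ and
$$\mathcal C=\{\theta:\ \|p\|<\rho,\ \delta>0,\ \|\chi-\chi^*\|<1/2\}.$$
Write $F(\theta)=\Psi(p,\chi)$, and define
$$Q=w_1\cdots w_n/\delta.$$
For the rest of this appendix, $\rho$ is sufficiently small, $\theta\in\mathcal C$, and $\|y-y^*\|<\rho$. Constants in this appendix do not depend on $\rho$.

**Lemma 3.** *For $1\le\ell\le n$,*
$$\delta\asymp w_1^{-\gamma},\qquad w_\ell\asymp\log w_{\ell+1},\qquad w_{\ell+1}\ge e^{w_\ell},\qquad\delta^{-1}\le C\log W,\qquad1\le Q\le C\log^2W.\tag{5}$$
*Moreover, $\partial_\delta W=-(2^n/\gamma)WQ$ and $\|\partial_p\theta\|\asymp WQ$. The linear function $S=W-\frac1m\sum_{j=1}^ma_j$ satisfies*
$$S\asymp W,\qquad\frac{\partial_\delta\theta}{\partial_\delta W}=\nabla S+O(1/W).\tag{6}$$

*Proof.* The estimates (5) follow from (3), since $\xi$ is bounded and $w_1\to\infty$ as $\rho\to0$.

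Differentiating (3) gives $\partial_\delta w_1=-w_1/(\gamma\delta)$ and $\partial_\delta w_{\ell+1}=2w_{\ell+1}\partial_\delta w_\ell$. It also gives
$$\|\partial_pw_\ell\|\le Cw_1\cdots w_\ell/\delta.\tag{7}$$
We have $\partial_\delta w_0=-1/(2\Delta\delta)$, and every parameter other than the $w_\ell$ is a linear function of $(w_0,W,\xi,\chi)$. This proves the claims about $\partial_\delta W$ and $\partial_p\theta$.

Since $o^\pm$ are bounded, $\sum_{j\ge1}a_j=-W+O(1)$, so $S\asymp W$. The vector $\partial_\delta\theta/\partial_\delta W$ has $W$-entry $1$ and $a_j$-entries $-1/m$ for $j\ge1$. Its entries for $w_0,\dots,w_n,b_0$ are $O(1/W)$, and the others vanish. ∎

### A.3 Smoothness and the PL Constant

**Lemma 4.**

- *(a) The first and second derivatives of $F$ and $\mathcal L$ in $\theta$ are bounded on $\mathcal C$.*
- *(b) As $p\to0$, we have $\partial_p\Psi\to A$ uniformly in $\chi$. Also $\|F-y^*\|\asymp\|p\|$.*
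- *(c) With $\Psi_0(\xi)=G(\xi,0)$, we have $F=\Psi_0(\xi)+O(\delta)$ and $\nabla F=\nabla\Psi_0(\xi)\nabla_\theta\xi+O(\delta)$. Moreover, $\|(\nabla_\theta\xi)^\top h\|\ge c\|h\|$ for all $h$.*
- *(d) $\mu(\theta)\asymp(WQ)^{-2}$.*
- *(e) $\|r\|\,\|R\nabla\mathcal L\|\le C\|\nabla\mathcal L\|^2$.*

*Proof.* (a) The first two $\theta$-derivatives of $\xi$ and $\mathbf e$ are bounded. The same therefore holds for $\zeta_{n+1,i}$, for $G(\xi,\mathbf e)$, and for
$$u_i=x_i+s_i(W-\zeta_{n+1,i})+b_{n+1}.$$
Both $b_{n+1}+a_0$ and $b_{n+1}-a_0$ are bounded, so $u_i=s_iW+O(1)$. Thus $s_i(\omega_ju_i+\beta_j)\ge W/2-C$, while $|a_j|\le CW$. The function $1-\tanh z$ and its first two derivatives are $O(e^{-2z})$. Consequently,
$$\|E\|+\|\nabla E\|+\|\nabla^2E\|\le CW^3e^{-W}\le Ce^{-W/2}.\tag{8}$$
Since $r$ is bounded, (a) follows.

(b) We have $\delta_{i_*}=\delta$. Every other entry of $\mathbf e$ has $p$-derivative tending to zero. For $\delta_i$, this holds because $\Delta_i>\Delta$. For $\varepsilon_1=e^{-\bar q_0}\delta^{1/\gamma}$, it holds because $\gamma<1$. For $\ell\ge2$, (5) and (7) give $\|\partial_p\varepsilon_\ell\|\le Cw_{\ell-1}^\ell e^{-w_{\ell-1}}$.

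Also $\|\partial_pE\|\le Ce^{-W/2}WQ\to0$. Hence $\partial_p\Psi\to A$. Integrating from $0$ to $p$ at fixed $\chi$ gives $F-y^*=Ap+o(\|p\|)$.

(c) The vectors $\mathbf e$ and $E$, and their $\theta$-derivatives, are $O(\delta)$. This gives both expansions. Up to $O(1/w_1)$, the matrix $\nabla_\theta\xi$ equals the constant matrix obtained by dropping the logarithms from the definition of $\xi$. That matrix has independent rows: the two rows in each pair $\pm$ are independent, and different pairs, as well as $v$, involve disjoint sets of variables.

(d) The columns of $\partial_p\theta$ form a basis of $\ker R$, and $\nabla F\,\partial_p\theta=\partial_p\Psi$. So the restriction of $\nabla F$ to $\ker R$ has inverse $\partial_p\theta\,(\partial_p\Psi)^{-1}$. By (b) and Lemma 3, this inverse has norm $\Theta(WQ)$.

Moving $\theta$ along a row of $R$ changes neither $\xi$ nor $\mathbf e$. Hence $\nabla F=\nabla E$ on $(\ker R)^\perp$. Thus $\nabla F\nabla F^\top$ is the sum of a matrix with smallest eigenvalue $\Theta((WQ)^{-2})$ and a positive semidefinite matrix of norm $O(e^{-W})$.

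(e) The same observation, together with (8) and (d), gives
$$\|R\nabla\mathcal L\|\le Ce^{-W/2}\|r\|\le C\mu\|r\|.$$
Now use $\mu\|r\|^2\le N^2\|\nabla\mathcal L\|^2$. ∎

### A.4 The Boundary Hypersurface

By Lemma 2, $\Psi_0$ maps a small fixed neighbourhood of $\xi^*$ onto an analytic hypersurface $\Sigma$. Choose its unit normal so that, at $y^*$, it has positive inner product with the $\delta$-column of $A$. Near $y^*$, the nearest-point projection $\pi$ and the signed distance $\operatorname{sd}$ are smooth, and $\operatorname{sd}$ is $1$-Lipschitz. Write
$$\tau=\operatorname{sd}(y),\qquad\sigma=\operatorname{sd}(F(\theta)),\qquad g=\|\nabla\mathcal L(\theta)\|.$$

**Lemma 5.** *We have $\sigma\asymp\delta$ and*
$$|\sigma-\tau|\le\|r\|\le|\sigma-\tau|+\sigma/2+Cg.$$
*If $\tau\le0$, then $\langle\partial_\delta\Psi,r\rangle=\Theta(|\tau|+\delta)+O(g)$.*

*Proof.* Let $\nu$ be the normal at $\pi(F)$. By Lemma 4(b), $\partial_\delta\sigma=\langle\nu,\partial_\delta\Psi\rangle\asymp1$. Since $\sigma\to0$ as $\delta\to0$, we obtain $\sigma\asymp\delta$. The lower bound on $\|r\|$ is the Lipschitz property of $\operatorname{sd}$.

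Let $r_T=r-\langle\nu,r\rangle\nu$. Lemma 4(c) gives $\|\nabla\Psi_0(\xi)^\top r\|\le C(g+\delta\|r\|)$. The columns of $\nabla\Psi_0(\xi)$ form a uniformly well-conditioned basis of the tangent space at $\Psi_0(\xi)$, and this point is within $C\delta$ of $\pi(F)$. As $\|r\|\le C\rho$, it follows that
$$\|r_T\|\le C(g+\rho\delta).$$
The point $y+r_T=F-\langle\nu,r\rangle\nu$ lies on the normal line through $\pi(F)$, so its signed distance is $\sigma-\langle\nu,r\rangle$. This differs from $\tau$ by at most $\|r_T\|$. Therefore
$$\|r-(\sigma-\tau)\nu\|\le2\|r_T\|\le C(g+\rho\delta).$$
Both remaining claims follow for small $\rho$. ∎

## Appendix B: Optimization: Proof of Theorem 1

Fix $\rho$ as above. Choose $\eta_0\le1$ so that $\|\nabla^2\mathcal L\|\le1/\eta_0$ on $\mathcal C$. For a sufficiently small $\rho_1<\rho$, let
$$\mathcal U=\{\theta:\ \|p\|<\rho_1,\ \delta>\rho_1/2,\ \|\chi-\chi^*\|<1/8\}.$$
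This set is nonempty, open and bounded. Let $\mathcal Y$ be a ball about $y^*$ of radius at most $\rho_1$. On $r,g,\sigma,\delta,W,Q,S$, a subscript $k$ or $j$ now denotes the iteration.

**Step 1: GD never leaves $\mathcal C$.** Suppose the polygonal path up to $\theta^k$ lies in $\mathcal C$. If $r_k=0$, the iteration is stationary. Otherwise, put $\theta(h)=\theta^k-h\nabla\mathcal L(\theta^k)$ for $0\le h\le\eta$. As long as this segment remains in $\mathcal C$,
$$\mathcal L(\theta(h))\le\mathcal L(\theta^k)-hg_k^2/2.$$
By Lemma 4(e),
$$\|R\theta(h)-R\theta^k\|\le\frac{Chg_k^2}{\|r_k\|}\le C\big(\|r_k\|-\|r(\theta(h))\|\big).$$

These estimates telescope. Up to a first exit, we therefore have $\|r\|\le\|r_0\|\le C\rho_1$, and $\chi$ has moved by at most $C\rho_1$. Lemma 4(b) also gives $\|p\|\le C\rho_1$. The constants here do not depend on $\rho_1$, so for small $\rho_1$,
$$\|p\|\le\rho/2,\qquad\|\chi-\chi^*\|\le1/4.$$
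On a bounded segment, $\delta=e^{-2\Delta w_0}$ is bounded away from zero. The segment thus stays in a compact subset of $\mathcal C$, and no exit occurs.

This proves the Hessian bound and, by Lemma 4(d), the positivity of every $\mu_k$. Fix $\rho_1$ from now on. Summing the descent inequality and applying Cauchy–Schwarz gives, for $k\ge1$,
$$\eta\sum_{j\ge0}g_j^2\le C,\qquad\eta\sum_{j<k}g_j\le C\sqrt t,\qquad\min_{k/2\le j\le k}g_j\le\frac C{\sqrt t},\qquad W_k\le C(1+\sqrt t).\tag{9}$$

**Step 2: Growth of the largest weight when $\tau\le0$.** Since $S$ is linear, $S_{k+1}=S_k-\eta\langle\nabla S,\nabla\mathcal L(\theta^k)\rangle$. By (6) and the chain rule,
$$\langle\nabla S,\nabla\mathcal L\rangle=\frac{\langle\partial_\delta\Psi,r\rangle}{N\,\partial_\delta W}+O(g/W).$$
Use Lemmas 3 and 5, together with $Q\ge1$ and the boundedness of $\eta g_k$. We obtain
$$S_{k+1}^2-S_k^2=\eta\,\Theta\!\left(\frac{|\tau|+\delta_k}{Q_k}\right)+O(\eta g_k).$$
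Summing and using (9) yields
$$S_k^2=\Theta\!\left(\eta\sum_{j<k}\frac{|\tau|+\delta_j}{Q_j}\right)+O(1+\sqrt t).\tag{10}$$

For large $t$, every summand is at least $c/\log^3t$, by (5) and (9). Hence $ct/\log^3t\le W_k^2\le Ct$, and $\log W_k\asymp\log t$. By (5), at iteration $k$ we then have $w_{n+1-\ell}\asymp\log^{(\ell)}t$ for $1\le\ell\le n$. In particular,
$$\delta_k\asymp(\log^{(n)}t)^{-\gamma},\qquad tQ_k\asymp B_n(t)/\delta_k.\tag{11}$$

Return to (10). The indices with $\eta j<\sqrt t$ contribute $O(\sqrt t)$, which is negligible. By (11), all other summands are comparable to the value at $j=k$. Therefore, for $t\ge t_0$ with $t_0$ large enough,
$$W_k^2\asymp t\,(|\tau|+\delta_k)/Q_k.\tag{12}$$

**Step 3: Parts 1 and 2.** Lemma 4(d), (11) and (12) give
$$\frac1{\mu_k}\asymp W_k^2Q_k^2\asymp tQ_k(|\tau|+\delta_k)\asymp B_n(t)\big(1+|\tau|(\log^{(n)}t)^\gamma\big).$$
For $\tau\le0$, Lemma 5 reads
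$$|\tau|+c\delta_k\le\|r_k\|\le|\tau|+C(\delta_k+g_k).$$
Choose $j\in[k/2,k]$ with $g_j\le C/\sqrt t$, and use $\|r_k\|\le\|r_j\|$. By (11),
$$\|r_k\|-|\tau|\asymp(\log^{(n)}t)^{-\gamma}.$$
This proves both parts.

**Step 4: Part 3.** Let $\tau>0$, and suppose that $\|r_k\|$ decreases to a positive limit. Since $g_k\to0$, the PL inequality forces $\mu_k\to0$. Hence $W_k\to\infty$ and $\sigma_k\to0$. By Lemma 5, $\lim_k\|r_k\|\ge\tau$, and for large $k$,
$$\|r_k\|\le\tau-\sigma_k/2+Cg_k.$$
But (5) and (9) give $\sigma_k\ge c/\log t$, whereas $g_k\le C/\sqrt t$ for infinitely many $k$. Some iterate then has $\|r_k\|<\tau$, a contradiction.

Thus $r_k\to0$ and $\sigma_k\to\tau$. So $\delta_k$ is bounded away from zero, $W_kQ_k$ is bounded, and $\inf_k\mu_k>0$. The inequality $\mathcal L(\theta^{k+1})\le(1-\eta\mu_k/N)\mathcal L(\theta^k)$ gives geometric convergence.

Finally, consider any $k$ with $\|r_k\|<\tau$. Then $\sigma_k<2\tau$, so $\delta_k\le C\tau$, and (5) gives
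$$W_k\ge\exp^{(n)}(c\tau^{-1/\gamma})=T.$$
Shrinking $\mathcal Y$ makes $T$ uniformly as large as we wish. Then (9) gives $t\ge(T/C-1)^2\ge T$, and Lemma 4(d) gives $\mu_k\le CT^{-2}\le1/T$. ∎

## Appendix C: Proof of Theorem 2

Write $g_k=\|\nabla\mathcal L(\theta^k)\|$. Sufficient decrease gives $\sum_kg_k^2<\infty$, and hence $\|\theta^k\|^2\le C_0k$ for $k\ge1$. We may assume $\mathcal L(\theta^k)>\mathcal L_\infty$ for all $k$.

By (F2) and (F3), there is $s_0>0$ such that $(\mathcal L_\infty,\mathcal L_\infty+s_0]$ contains no generalized critical value. For $\alpha>0$, let $Z_\alpha$ be the set of pairs $(h,\theta)$ satisfying
$$h\ge1,\quad\alpha(\mathcal L(\theta)-\mathcal L_\infty)\ge1,\quad\mathcal L(\theta)-\mathcal L_\infty\le s_0,\quad\|\theta\|^2\le C_0e^h,\quad he^h\|\nabla\mathcal L(\theta)\|^2\le1.\tag{13}$$
This set is compact, because a sequence in it with $h\to\infty$ would produce a generalized critical value in the excluded interval.

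We have $\sum_{\sqrt k\le j\le k}1/(j\log j)\to\log2$. So, for large $k$, some $j\in[\sqrt k,k]$ satisfies $(j\log j)g_j^2\le1$. With $\alpha_k=1/(\mathcal L(\theta^k)-\mathcal L_\infty)$, this gives $(\log j,\theta^j)\in Z_{\alpha_k}$. The sets $Z_\alpha$ increase with $\alpha$, so $Y(\alpha)=\max_{Z_\alpha}h$ is defined for large $\alpha$, and
$$\tfrac12\log k\le Y(\alpha_k).$$
Put $K=P+2M+3$. It suffices to prove that $Y(\alpha)\le\exp^{(K+1)}(\alpha)$ eventually, since this yields $\alpha_k\ge\log^{(K+3)}k$.

**A field containing $Y$.** Let $\mathcal R$ be the real algebra generated by the coordinates $(\alpha,h,\theta)$, the function $e^h$, the outputs of the nonlinear operations in $\mathcal L$, and $e^{-z^2}$ for each argument $z$ of $\operatorname{erf}$. It consists of analytic functions, has at most $K$ generators, and is closed under partial derivatives.

Choose a definable curve of maximizers $\Gamma(\alpha)=(\alpha,Y(\alpha),\theta(\alpha))$. For $\psi\in\mathcal R$, let $\bar\psi$ be the germ of $\psi\circ\Gamma$ at $+\infty$, and let $I=\{\psi:\bar\psi=0\}$. These germs generate a field $\mathbb K$ of transcendence degree at most $K$ over $\mathbb R$.

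Let $\mathcal T$ be the space of $V\in\mathbb K^{P+2}$ such that $\sum_iV_i\,\overline{\partial_i\psi}=0$ for all $\psi\in I$. Each $V\in\mathcal T$ defines a derivation of $\mathbb K$ by $V\bar\psi=\sum_iV_i\,\overline{\partial_i\psi}$. The commutator of two such derivations is again of this form, because the second derivatives cancel. Define
$$\mathcal T_0=\{V\in\mathcal T:V\alpha=0\},\qquad\mathbb K_0=\{z\in\mathbb K:Vz=0\text{ for all }V\in\mathcal T_0\}.$$

**The subfield $\mathbb K_0$ is closed under $d/d\alpha$.** The vector $\Gamma'$ solves the linear equations defining $\mathcal T$ over the larger field of definable germs. It is therefore a linear combination of vectors in $\mathcal T$. Its first entry is $1$, so on $\mathbb K$,
$$\frac d{d\alpha}=V^0+\sum_i\lambda_iV^i,\qquad V^0\in\mathcal T,\quad V^0\alpha=1,\quad V^i\in\mathcal T_0,$$
with definable germs $\lambda_i$. For $z\in\mathbb K_0$ we get $z'=V^0z\in\mathbb K$. If $V\in\mathcal T_0$, then $[V,V^0]\in\mathcal T_0$, and so $Vz'=[V,V^0]z+V^0Vz=0$.

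**The germ $Y$ lies in $\mathbb K_0$.** Given $V\in\mathcal T_0$, clear denominators and lift it to a vector field $\tilde V$ with entries in $\mathcal R$ and first entry zero. Then $\tilde VI\subset I$.

The ideal $I$ is finitely generated, so for large $\alpha$ all its elements vanish at $\Gamma(\alpha)$. All their iterated $\tilde V$-derivatives vanish there too. By analyticity, they vanish along the local integral curve of $\tilde V$ through $\Gamma(\alpha)$.

Each constraint in (13) has the form $\psi\ge0$ with $\psi\in\mathcal R$. Either $\psi\in I$, or $\psi\circ\Gamma$ is eventually positive. The integral curve therefore stays in $\{\alpha\}\times Z_\alpha$ for short times of both signs. Maximality of $h$ gives $VY=0$.

**Growth.** Suppose the desired bound fails. By (F2), $Y\ge\exp^{(K+1)}(\alpha)$ eventually. Define elements of $\mathbb K_0$ by $Y_0=Y$ and $Y_{i+1}=Y_i'/Y_i$.

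If a definable germ satisfies $z\ge c\exp^{(j)}(\alpha)$ with $j\ge2$, then eventually
$$\tfrac12\exp^{(j-1)}(\alpha)\le z'/z\le(\log z)^2.$$
Indeed, by (F2), each inequality either holds eventually or fails eventually. Integrating a failure of the first contradicts $\log z\ge\exp^{(j-1)}(\alpha)+\log c$, because $(\exp^{(j-1)})'\ge\exp^{(j-1)}$ for large $\alpha$. A failure of the second gives $(1/\log z)'<-1$, which is impossible for a positive function.

It follows that $Y_0,\dots,Y_K$ all tend to infinity, and that each dominates every power of the next. Distinct monomials in them have distinct orders of growth, so they are algebraically independent. This contradicts the bound $K$ on the transcendence degree of $\mathbb K$. ∎
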